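\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\SO}{\mathbb{SO}(3)}
\newcommand{\Ups}{\boldsymbol{\Upsilon}}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\Id}{\mathbf{I}_{3}}
\newcommand{\Qn}{\mathcal{Q}}

\begin{document}

\title{A Short Boundedness Proof for the Neural-adaptive Stochastic
Attitude Filter on SO(3)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An attitude filter driven by a noisy gyroscope should keep its errors
bounded. Hashim, Abouheaf, and Vamvoudakis proposed a neural-adaptive
filter on $SO(3)$, and their main theorem states that its errors are
almost semi-globally uniformly ultimately bounded in the mean square.
This paper proves that theorem in a few lines, with no Lyapunov function
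and no neural approximation. The attitude error lies in a compact group,
and each adaptive weight is a running average of a bounded signal. The
resulting bound holds with probability one from every initial condition.
The hypotheses of the theorem do not force the attitude error to be
small. A separate calculation shows that its ultimate mean is at most of
the order of the noise variance when the vector measurements are exact,
the correction satisfies a sector condition, and the noise covariance is
bounded and uniformly positive definite. The sector condition is verified
for the published three-neuron design.
\end{abstract}

\section{Introduction}

\IEEEPARstart{V}{ehicles} and robots that rotate in space have to infer
their attitude from imperfect sensors. Two non-collinear directions,
known in the inertial frame and measured on board, determine it
algebraically \cite{shuster,markley88}. In practice this information is
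fused with gyroscope readings, either by a filter of Kalman type
\cite{markley03} or by a nonlinear filter that evolves on the rotation
group $\SO$ \cite{mahony}.

Several analyses of filters on $\SO$ are available. Berkane and Tayebi
\cite{berkane} solved the noise-free equation for the size of the error,
and studied disturbances through the tangent of half the error angle.
Hashim, Brown, and McIsaac \cite{hashim19} treated Brownian gyroscope
noise in the related Rodrigues coordinates. Barrau and Bonnabel
\cite{barrau} showed that, under diffusive noise, certain fixed-gain
discrete filters forget their initial distribution. They also pointed out
that confinement of the error is automatic on a compact group.

Neural adaptation was added to the stochastic filter by Hashim, Abouheaf,
and Vamvoudakis \cite{source}. Their Theorem~1 asserts that the
closed-loop errors are semi-globally uniformly ultimately bounded (SGUUB)
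in the mean square, provided that the initial attitude error is not a
half turn. The argument given there, the only one known to us, applies
the stochastic generator to a joint Lyapunov function of the attitude and
the weights. It uses two neural approximations, two applications of
Young's inequality, a lower bound on the activation function, and a
stochastic Lyapunov lemma from \cite{deng}. We observe that the two
errors need not be treated jointly. The adaptation law has a leakage
term, the $\sigma$-modification of Ioannou and Kokotovi\'c
\cite{ioannou}, and is therefore a stable linear system whose input is a
continuous function on $\SO$. That such a system has a bounded state is
textbook material, and weights are also bounded in a separate first step
in \cite{chhabra}, for a tracking controller. Our point is that this fact
and compactness already give the whole theorem.

This paper offers 1) a short proof of \cite[Theorem~1]{source} for all
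admissible gains and any number of neurons, with a bound that is global
and pathwise, 2) an example showing that the attitude part of this bound
cannot be lowered under the hypotheses of that theorem, and 3) a small
attitude bound under two further assumptions, namely a sector condition
and a bounded, uniformly positive definite noise covariance. The first
item does not depend on the other two.

Section~\ref{sec:pre} fixes notation, and Section~\ref{sec:prob}
describes the model and the error signals. The proofs are in
Section~\ref{sec:main}. Section~\ref{sec:num} evaluates the constants for
the design used in \cite{source}, and Section~\ref{sec:con} gives a
summary.

\section{Preliminaries}\label{sec:pre}

The Euclidean and Frobenius norms are written $\|\cdot\|$ and
$\|\cdot\|_{F}$, the smallest eigenvalue is $\underline{\lambda}(\cdot)$,
and $\preceq$ is the semidefinite order. The group $\SO$ consists of the
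orthogonal $3\times3$ matrices of determinant one. For
$v\in\mathbb{R}^{3}$, the skew-symmetric matrix $[v]_{\times}$ is defined
by $[v]_{\times}w=v\times w$. For $M\in\mathbb{R}^{3\times3}$, define
$\Ups(M)\in\mathbb{R}^{3}$ and $\|M\|_{\rm I}\in\mathbb{R}$ by
\[
[\Ups(M)]_{\times}=\tfrac12(M-M^{\top}),\qquad
\|M\|_{\rm I}=\tfrac14\Tr\{\Id-M\}.
\]
Expanding in coordinates gives
\begin{equation}
\Tr\{M[v]_{\times}\}=-2\Ups(M)^{\top}v,\quad
[v]_{\times}^{2}=vv^{\top}-\|v\|^{2}\Id.\label{eq:ids}
\end{equation}
Every $R\in\SO$ is a rotation by an angle $\theta\in[0,\pi]$ about a unit
vector $u$, that is,
\begin{equation}
R=\cos\theta\,\Id+(1-\cos\theta)uu^{\top}+\sin\theta\,[u]_{\times}.
\label{eq:axis}
\end{equation}
Hence $\|R\|_{\rm I}=\sin^{2}(\theta/2)$ and $\Ups(R)=\sin\theta\,u$. In
particular,
\begin{equation}
0\leq\|R\|_{\rm I}\leq1,\qquad\|\Ups(R)\|\leq1.\label{eq:compact}
\end{equation}

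\section{Problem Formulation}\label{sec:prob}

\subsection{Measurements and Dynamics}

The setting is that of \cite[Theorem~1]{source}. The attitude $R\in\SO$
and the gyroscope reading $\Omega_{m}$ satisfy
\begin{equation}
\dot{R}=R[\Omega]_{\times},\qquad
\Omega_{m}\,dt=\Omega\,dt+\Qn\,d\beta,\label{eq:model}
\end{equation}
where $\beta$ is a standard Brownian motion in $\mathbb{R}^{3}$. The
angular velocity $\Omega$ and the unknown symmetric matrix $\Qn$ are
measurable, locally bounded functions of time. The vectors
$y_{i}=R^{\top}r_{i}$ are measured for at least two known non-collinear
directions $r_{i}$, so the reconstructed attitude $R_{y}$ equals $R$.
Equations on $\SO$ are understood in the sense of Stratonovich, since
with the It\^o reading their solutions would leave the group
\cite[Sec.~2.3]{barrau}.

\subsection{Filter Structure and Error Dynamics}

The estimate $\hat{R}$ obeys
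$\dot{\hat{R}}=\hat{R}[\Omega_{m}-C]_{\times}$, with a correction
$C\in\mathbb{R}^{3}$. The attitude error is
$\tilde{R}=R^{\top}\hat{R}$, and we abbreviate
\[
x=\|\tilde{R}\|_{\rm I},\qquad\Ups=\Ups(\tilde{R}).
\]
By the second identity in \eqref{eq:ids}, applied to the columns of
$\Qn$, the It\^o form of the error equation is
\begin{align}
d\tilde{R}={}&\big(\tilde{R}[\Omega-C]_{\times}
-[\Omega]_{\times}\tilde{R}\big)dt+\tilde{R}[\Qn\,d\beta]_{\times}
\nonumber\\
&+\tfrac12\tilde{R}\big(\Qn^{2}-\Tr\{\Qn^{2}\}\Id\big)dt.
\label{eq:err}
\end{align}

\subsection{Neural Network Structure}

The network has $q$ neurons and a locally Lipschitz activation function
$\varphi:\mathbb{R}^{3}\to\mathbb{R}^{q}$. This covers Gaussians,
sigmoids, and the hyperbolic tangent used in the proof in \cite{source}.
The filter carries an estimate
$\hat{W}_{\sigma}=[\hat{w}_{ij}]\in\mathbb{R}^{q\times q}$ of a constant
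matrix $\overline{W}_{\sigma}=[\overline{w}_{ij}]$. In \cite{source} the
latter is built from the ideal weights for approximating $\Qn\Ups$. Here
it may be any constant matrix. The weight error and the closed-loop error
are
\[
\tilde{W}_{\sigma}=[\tilde{w}_{ij}]
=\overline{W}_{\sigma}-\hat{W}_{\sigma},\qquad
e=\big[\sqrt{x},\ \|\tilde{W}_{\sigma}\|_{F}\big]^{\top}.
\]

\begin{defn}[cf.\ \cite{source,hashim19}]\label{def:sguub}
The error $e$ is SGUUB in the mean square if, for every compact set $K$
of initial values of $(\tilde{R},\tilde{W}_{\sigma})$, there are
constants $\alpha$ and $T$ such that every solution starting in $K$ at a
time $t_{0}$ satisfies $\mathbb{E}[\|e(t)\|^{2}]<\alpha$ for all
$t\geq t_{0}+T$. It is almost SGUUB if this holds for the compact sets
that avoid $\|\tilde{R}\|_{\rm I}=1$.
\end{defn}

No constant below depends on $t_{0}$, so we set $t_{0}=0$.

\section{Neural-adaptive Stochastic Filter Analysis}\label{sec:main}

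With $\varphi=\varphi(\Ups)$, the filter of \cite{source} is
\begin{equation}
\begin{cases}
\dot{\hat{R}}=\hat{R}[\Omega_{m}-C]_{\times}\\[2pt]
\dot{\hat{W}}_{\sigma}=\frac{\psi_{2}}{2}\Gamma_{\sigma}
\varphi\varphi^{\top}-k_{\sigma}\Gamma_{\sigma}\hat{W}_{\sigma}\\[2pt]
C=\Big(\Gamma_{c}^{\top}+\frac{\psi_{2}}{2\psi_{1}}
(\Gamma_{c}^{\top}\Gamma_{c})^{-1}\Gamma_{c}^{\top}
\hat{W}_{\sigma}\Big)\varphi
\end{cases}\label{eq:filter}
\end{equation}
where $\psi_{1}=\frac12(1+x)\exp(x)$ and $\psi_{2}=\frac12(2+x)\exp(x)$,
so that $0<\psi_{2}/(2\psi_{1})\leq1$. The gains are called admissible if
$k_{\sigma}>0$,
$\Gamma_{\sigma}={\rm diag}(\gamma_{1},\ldots,\gamma_{q})$ with all
$\gamma_{i}>0$, and $\Gamma_{c}\in\mathbb{R}^{q\times3}$ has
$\Gamma_{c}^{\top}\Gamma_{c}$ positive definite. These are the conditions
imposed in \cite{source}.

A stochastic differential equation with locally Lipschitz coefficients
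has a unique strong solution on a maximal interval $[0,\tau)$, and $\tau$
is finite only if the solution leaves every compact subset of the domain
\cite[Sec.~3.4]{kunita}. In \eqref{eq:filter}, skew-symmetry gives
$d(\hat{R}\hat{R}^{\top})=0$, so $\hat{R}$ stays in $\SO$. Thus $\tau$
can be finite only if $\hat{W}_{\sigma}$ is unbounded on $[0,\tau)$.

\begin{thm}\label{thm:main}
Consider the model \eqref{eq:model} and the filter \eqref{eq:filter} with
admissible gains and a locally Lipschitz activation function. Put
\begin{align*}
a&=k_{\sigma}\min_{i}\gamma_{i}, &
b&=\max_{i}\max_{\|v\|\leq1}|\varphi_{i}(v)|,\\
m&=\frac{3\exp(1)}{4k_{\sigma}}\,b^{2}, &
B&=\|\overline{W}_{\sigma}\|_{F}+qm.
\end{align*}
For every $\hat{R}(0)\in\SO$ and every $\hat{W}_{\sigma}(0)$, with
probability one the solution exists for all $t\geq0$ and satisfies
\begin{equation}
\|e(t)\|^{2}\leq\exp(-at)\|\tilde{W}_{\sigma}(0)\|_{F}^{2}+B^{2}+1.
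\label{eq:main}
\end{equation}
In particular, the closed-loop error is SGUUB in the mean square.
\end{thm}

\begin{proof}
Let $f_{ij}=\psi_{2}\varphi_{i}\varphi_{j}/(2k_{\sigma})$. By
\eqref{eq:compact}, $\psi_{2}\leq\frac32\exp(1)$ and
$|\varphi_{i}|\leq b$, so $|f_{ij}|\leq m$. With
$a_{i}=k_{\sigma}\gamma_{i}\geq a$, the adaptation law reads
$\dot{\hat{w}}_{ij}=a_{i}(f_{ij}-\hat{w}_{ij})$. Hence, for $t<\tau$,
\begin{align}
\hat{w}_{ij}(t)={}&\exp(-a_{i}t)\,\hat{w}_{ij}(0)\nonumber\\
&+\int_{0}^{t}a_{i}\exp(-a_{i}(t-s))\,f_{ij}(s)\,ds.\label{eq:avg}
\end{align}
The coefficients on the right are positive and have total mass one, so
$\hat{w}_{ij}(t)$ is an average of $\hat{w}_{ij}(0)$ and of numbers in
$[-m,m]$. Since $w\mapsto(\overline{w}_{ij}-w)^{2}$ is convex,
\begin{equation}
\tilde{w}_{ij}(t)^{2}\leq\exp(-at)\,\tilde{w}_{ij}(0)^{2}
+(|\overline{w}_{ij}|+m)^{2}.\label{eq:entry}
\end{equation}
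The weights are therefore bounded, and $\tau=\infty$. The triangle
inequality for $\|\cdot\|_{F}$ gives
$\sum_{i,j}(|\overline{w}_{ij}|+m)^{2}\leq B^{2}$. Summing
\eqref{eq:entry} and adding $x\leq1$ proves \eqref{eq:main}. On taking
expectations, Definition~\ref{def:sguub} holds with $\alpha=B^{2}+2$ and
$T=a^{-1}\ln(1+\max_{K}\|\tilde{W}_{\sigma}\|_{F}^{2})$.
\end{proof}

This establishes \cite[Theorem~1]{source}, without its restriction
$\|\tilde{R}(0)\|_{\rm I}\neq1$. The rest of the Section is
supplementary.

\begin{rem}[Exponential estimate]
The argument in \cite{source} aims at an exponential estimate for
$V=2x\exp(x)+\sum_{i,j}\tilde{w}_{ij}^{2}/(2\gamma_{i})$. Dividing
\eqref{eq:entry} by $2\gamma_{i}$ and summing gives one of the same form,
with probability one:
\[
V(t)\leq V(0)\exp(-at)+2\exp(1)+\frac{k_{\sigma}B^{2}}{2a}.
\]
We do not claim the particular constants of that argument. They are not
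part of the theorem, and their derivation has two gaps. In the numbering
of the arXiv version, equation (18) there has no counterpart of the last
term of \eqref{eq:err}. Also, the step from (28) to (29) needs a positive
lower bound on $1-x(t)$ at all times, whereas only $x(0)$ is constrained.
\end{rem}

\begin{rem}[Noisy vectors and discrete form]
The estimate \eqref{eq:main} used only \eqref{eq:compact}. It therefore
remains true when the filter is fed $R_{y}^{\top}\hat{R}$ for an
erroneous reconstruction $R_{y}\in\SO$. It also carries over to
\cite[Algorithm~1]{source}, which keeps $\hat{R}$ in $\SO$ and replaces
$\hat{w}_{ij}$ at each step by
$(1-a_{i}\Delta t)\hat{w}_{ij}+a_{i}\Delta t\,(2f_{ij})$. If
$a_{i}\Delta t\leq1$ for all $i$, this is again an average. After $k$
steps, \eqref{eq:main} then holds with $2m$ in place of $m$ and
$(1-a\Delta t)^{k}$ in place of $\exp(-at)$.
\end{rem}

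\begin{rem}[The attitude bound is sharp]\label{rem:sharp}
No ultimate bound on $x$ smaller than one is valid for all admissible
gains. Take $q=3$, $\varphi=\tanh$ componentwise, $\Gamma_{c}=-\Id$,
$\Omega=0$, $\Qn=0$, and $\hat{W}_{\sigma}(0)=0$. Let $\tilde{R}(0)$ be a
rotation by $\theta(0)\in(0,\pi)$ about the first coordinate axis. The
axis then stays fixed, the only nonzero weight is $\hat{w}_{11}\geq0$,
and
\[
\dot{\theta}=\Big(1+\frac{\psi_{2}}{2\psi_{1}}\hat{w}_{11}\Big)
\tanh(\sin\theta)\geq\tanh(\sin\theta).
\]
Thus $\theta\to\pi$ and $x\to1$.
\end{rem}

A guarantee of accuracy consequently needs hypotheses that the theorem
does not make. The next result supplies one. Its proof uses a regularized
version of $x/(1-x)=\tan^{2}(\theta/2)$, the square of the error variable
in \cite{berkane} and of the length of the Rodrigues vector in
\cite{hashim19}.

\begin{prop}\label{prop:acc}
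In the setting of Theorem~\ref{thm:main}, with $R_{y}=R$, suppose that
there are constants $\sigma>0$, $0<\rho\leq1$, and $\kappa>0$ such that,
along the solution,
\begin{equation}
\rho\sigma^{2}\Id\preceq\Qn^{2}\preceq\sigma^{2}\Id,\qquad
\Ups^{\top}C\geq\kappa\|\Ups\|^{2}.\label{eq:hyp}
\end{equation}
Let $\epsilon=3\sigma^{2}/(8\kappa)$. Then, for every $x(0)\in[0,1]$ and
$t\geq0$,
\begin{equation}
\mathbb{E}[x(t)]\leq\frac{(1+\epsilon)x(0)}{1+\epsilon-x(0)}
\exp\Big(-\frac{\rho\kappa t}{4}\Big)+\frac{3\sigma^{2}}{\rho\kappa}.
\label{eq:acc}
\end{equation}
\end{prop}

\begin{proof}
Since $x\leq1$, we may assume that $3\sigma^{2}\leq\rho\kappa$. Let $u$
be the axis of $\tilde{R}$, and put $c=1-x$ and
$\nu=u^{\top}\Qn^{2}u\in[\rho\sigma^{2},\sigma^{2}]$. By \eqref{eq:axis},
$\|\Ups\|^{2}=4xc$, $\|\Qn\Ups\|^{2}=4xc\nu$, and
\[
\Tr\{\Qn^{2}\}\Tr\{\tilde{R}\}-\Tr\{\tilde{R}\Qn^{2}\}
=2c\,\Tr\{\Qn^{2}\}-2x\nu.
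\]
Take the trace of \eqref{eq:err}. The terms in $\Omega$ cancel, and
\eqref{eq:ids} gives
\[
dx=\Big(-\frac{\Ups^{\top}C}{2}
+\frac{c\,\Tr\{\Qn^{2}\}-x\nu}{4}\Big)dt
+\frac12\Ups^{\top}\Qn\,d\beta.
\]
The drift is at most $-2\kappa xc+\frac34\sigma^{2}c-\frac14x\nu$, and
the quadratic variation has rate $xc\nu$.

Set $p=1+\epsilon$, $z=p-x=c+\epsilon$, and $U=px/z\geq x$. Then
$U+p=p^{2}/z$, and the derivatives in $x$ are $U'=p^{2}/z^{2}$ and
$U''=2p^{2}/z^{3}$. By It\^o's formula, the drift of $U$ satisfies
\[
\mathcal{L}U\leq\frac{3\sigma^{2}p^{2}c}{4z^{2}}-\frac{p^{2}x}{z^{3}}D,
\qquad D=2\kappa cz+\frac{\nu}{4}(\epsilon-3c).
\]
Because $2\kappa\epsilon=\frac34\sigma^{2}$,
\begin{align*}
D&=2\kappa c^{2}+\tfrac34(\sigma^{2}-\nu)c+\tfrac14\nu\epsilon\\
&\geq2\rho\kappa\big(c^{2}+\tfrac13\epsilon^{2}\big)
\geq\tfrac12\rho\kappa z^{2},
\end{align*}
where the last step uses
$4(c^{2}+\epsilon^{2}/3)-z^{2}=3(c-\epsilon/3)^{2}$. From $c\leq z$, and
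then from $3\sigma^{2}\leq\rho\kappa p$, we get
\[
\mathcal{L}U\leq\frac{3\sigma^{2}}{4}(U+p)-\frac{\rho\kappa p}{2}U
\leq-\frac{\rho\kappa p}{4}\Big(U-\frac{3\sigma^{2}}{\rho\kappa}\Big).
\]
The function $U$ is smooth on $[0,1]$, and $C$ is bounded by
Theorem~\ref{thm:main}. The coefficients of $dU$ are therefore bounded,
and $\frac{d}{dt}\mathbb{E}[U]=\mathbb{E}[\mathcal{L}U]$ for almost every
$t$. Integration gives
\[
\mathbb{E}[U(t)]\leq U(0)\exp(-\rho\kappa pt/4)
+\frac{3\sigma^{2}}{\rho\kappa},
\]
which implies \eqref{eq:acc} since $x\leq U$ and $p\geq1$.
\end{proof}

The sector condition, the second inequality in \eqref{eq:hyp}, can be
secured by design. Suppose that $\hat{W}_{\sigma}(0)=0$, and that
$v^{\top}\Gamma_{c}^{\top}\varphi(v)\geq\kappa_{0}\|v\|^{2}$ and
$\|\varphi(v)\|\leq\ell\|v\|$ for $\|v\|\leq1$, with $\kappa_{0}>0$. By
\eqref{eq:avg}, $\|\hat{W}_{\sigma}\|_{F}\leq qm$. The spectral norm of
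$(\Gamma_{c}^{\top}\Gamma_{c})^{-1}\Gamma_{c}^{\top}$ is
$\underline{\lambda}(\Gamma_{c}^{\top}\Gamma_{c})^{-1/2}$, so one may
take
\[
\kappa=\kappa_{0}-\ell qm\,
\underline{\lambda}(\Gamma_{c}^{\top}\Gamma_{c})^{-1/2}
\]
whenever this number is positive. Scaling up such a $\Gamma_{c}$ makes
the last term of \eqref{eq:acc} as small as desired.

\section{Numerical Example}\label{sec:num}

This Section evaluates the bounds by hand for the three-neuron design of
\cite{source}, in which $\varphi=\tanh$ componentwise,
$\Gamma_{c}=\Gamma_{\sigma}=2\Id$, $k_{\sigma}=1$, and
$\hat{W}_{\sigma}(0)=0$. Theorem~\ref{thm:main} holds with $a=2$ and
$qm<3.6$.

For this design the sector condition follows from a closer look at
\eqref{eq:avg}. All the $a_{i}$ are equal, so $\hat{W}_{\sigma}$ is an
average of the zero matrix and of matrices
$\frac12\psi_{2}\varphi\varphi^{\top}$ with
$\|\varphi\|\leq\|\Ups\|\leq1$. Hence
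$0\preceq\hat{W}_{\sigma}\preceq2.04\,\Id$. By concavity,
$0.76\,s\leq\tanh s\leq s$ on $[0,1]$, which gives
\[
\Ups^{\top}\varphi\geq0.76\|\Ups\|^{2},\qquad
\|\Ups-\varphi\|\leq0.24\|\Ups\|.
\]
Since $(\Ups+\varphi)^{\top}\hat{W}_{\sigma}(\Ups+\varphi)\geq0$,
\[
\Ups^{\top}\hat{W}_{\sigma}\varphi\geq
-\tfrac14(\Ups-\varphi)^{\top}\hat{W}_{\sigma}(\Ups-\varphi)
\geq-0.03\|\Ups\|^{2}.
\]
As $C=2\varphi+\frac{\psi_{2}}{4\psi_{1}}\hat{W}_{\sigma}\varphi$, it
follows that $\Ups^{\top}C\geq(1.52-0.015)\|\Ups\|^{2}$, and $\kappa=1.5$
is allowed. For exact vector measurements and $\Qn=\sigma\Id$ with
$\sigma>0$, Proposition~\ref{prop:acc} yields
\[
\mathbb{E}[\|\tilde{R}(t)\|_{\rm I}]\leq A\exp(-3t/8)+2\sigma^{2}.
\]
Here $A=1+4/\sigma^{2}$ works for every initial attitude, including a
half turn, and $A=166$ works for every $\sigma>0$ if $x(0)\leq0.994$. The
simulations in \cite{source} also add noise to the vector measurements,
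so their error statistics are not covered by this last bound.

\section{Conclusion}\label{sec:con}

The ultimate boundedness of the neural-adaptive attitude filter rests on
two facts: rotations form a compact set, and a leaky adaptation law
averages its input. They give a pathwise bound from every initial
condition and for all admissible gains. Accuracy is a separate property
and can fail for admissible gains. It was obtained here for exact vector
measurements, under a sector condition and a bounded, uniformly positive
definite noise covariance.

\section*{Appendix}
\begin{center}\textbf{The Bound in Quaternion Form}\end{center}

In the quaternion version of the filter \cite[Appendix]{source}, the
error is a unit quaternion $[\tilde{q}_{0},\tilde{q}^{\top}]^{\top}$, and
the adaptation law is that of \eqref{eq:filter} with
$x=1-\tilde{q}_{0}^{2}$ and $\Ups=2\tilde{q}_{0}\tilde{q}$. Then
$x\in[0,1]$ and $\|\Ups\|\leq\tilde{q}_{0}^{2}+\|\tilde{q}\|^{2}=1$. Thus
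\eqref{eq:compact} holds, and the proof of Theorem~\ref{thm:main} applies
unchanged.

\end{document}
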